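# Sharp Radius of Convergence of $\mathcal H_\infty$ Energy Function Expansions for Lightly Damped Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from the equilibrium Al'brekht's power series for the nonlinear balancing energy functions converge, for polynomial mechanical systems whose closed-loop decay rates are of order $\zeta\ll1$. With one mode, the radius of convergence stays bounded away from zero as $\zeta\to0$. With a fixed number $N\ge2$ of modes and no resonance up to order four, it is at least of order $\sqrt{\zeta\log(1/\zeta)}$, and this order cannot be improved. We find the radius asymptotically, constant included, for the observability energy of two uncoupled Duffing oscillators, which is real analytic on the whole state space. Under the same nonresonance condition, all but an arbitrarily small fraction of the admissible coefficients give this order. This is proved for the future energy when every mode is damped, and for both energies when there are at least $\min\{N,3\}$ inputs and outputs. We also construct $N$-mode systems with a fixed decay rate whose radius is $O(\sqrt{\log N/N})$.

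## I. Introduction

Flexible structures have many vibration modes, most of them weakly damped, and their models must be reduced before they can be used for control. Nonlinear balanced truncation [21], [22] does this by comparing two energy functions, each of which solves a Hamilton–Jacobi–Bellman (HJB) equation.

The usual way to compute these functions is Al'brekht's power series method [1], brought to balancing in [12], [16]. Kramer et al. [15] made it scalable for quadratic drift. Corbin and Kramer [8] treated general polynomial control-affine systems, obtained the degree $d$ approximation in $O(dn^{d+1})$ operations, and applied it to a nonlinear beam with $n=1080$ states. Their later work [9] constructs the balanced reduced models. Both papers warn that the states of interest must lie in the region of convergence. That region belongs to the energy function itself, so no faster solver can enlarge it.

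Little is known about its size. Al'brekht and Lukes [1], [17] proved convergence in some neighborhood of the origin. Breiten, Kunisch and Pfeiffer [5] estimated remainders of fixed order for bilinear problems, and the patchy method [18] re-expands the solution away from the origin. For decay rates of order $\zeta$, a direct majorant estimate guarantees a radius of order $\zeta$. We know of no sharp estimate for energy functions in this regime.

The closest results concern invariant manifolds. De la Llave and Kogelbauer [10] showed that a two-dimensional Lyapunov subcenter manifold persists under small dissipation on a domain of size independent of the damping. Calleja, Celletti and de la Llave [7] studied the analyticity of invariant tori in the dissipation parameter. The first result suggests that energy functions might have a uniform radius too. We show that this is true for one mode and false for two.

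The article makes three contributions.

1. We prove a radius of order one for one mode, and of order $\sqrt{\zeta\log(1/\zeta)}$ for several modes without resonances up to order four.
2. We show that the second bound is sharp by finding the asymptotic radius of an explicit four-state example.
3. We show that this order is typical, under the conditions on damping or on the numbers of inputs and outputs in Theorem 3.

The proofs borrow several classical ideas. Divergence comes from a pinch of two singularities, as in Hadamard's multiplication theorem [13]. The complex-time singularities of Duffing's equation were studied by Fournier, Levine and Tabor [11]. Passing from one divergent example to most parameters by potential theory is an idea of Il'yashenko [14] and Pérez-Marco [19].

Section II collects notation and background. Section III states the results and proves the guaranteed radius. Section IV analyzes the example, Section V treats typical and high-dimensional systems, and Section VI concludes.

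## II. Preliminaries and Background

### A. Notation and Power Series Estimates

We write $|\cdot|$ for the Euclidean norm. Transposes never include conjugation. Throughout,
$$L:=\log(1/\zeta),$$
and constants $c,C>0$ are independent of $\zeta$.

Let $E=\sum_kE_k$ be a real power series with homogeneous terms $E_k$. In the notation of [8], $E_k(x)=\frac12w_k^\top x^{\otimes k}$. Its *radius of convergence* is
$$R(E):=\Big(\limsup_{k\to\infty}\|E_k\|^{1/k}\Big)^{-1},\qquad \|E_k\|:=\max_{x\in\mathbb R^n,\ |x|=1}|E_k(x)|.$$

**Lemma 1.** *Let $R=R(E)>0$.*

*(a) The sum of the series is holomorphic on the open set of points $\varsigma x+z$ with $x\in\mathbb R^n$, $\varsigma\in\mathbb C$, $z\in\mathbb C^n$ and $|\varsigma||x|+\sqrt2|z|<R$.*

*(b) The points of the real ball $|x|\le r$ at which the partial sums are bounded fill at most a fraction $4nR/r$ of its volume.*

*Proof.* By Banach's theorem [4], the symmetric multilinear form of $E_k$ has norm $\|E_k\|$. Expanding it gives $|E_k(\varsigma x+z)|\le\|E_k\|(|\varsigma||x|+|\operatorname{Re}z|+|\operatorname{Im}z|)^k$, which proves (a).

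The Brudnyi–Ganzburg inequality [6] says that a polynomial of degree $k$ bounded by $C$ on a fraction $\delta$ of a convex body is bounded by $C(4n/\delta)^k$ on the whole body. Applied to the set where $\sup_k|E_k|\le C$, it gives $\delta\le4nR/r$. Let $C\to\infty$. ∎

**Lemma 2.** *Let a bounded connected open subset of a real Euclidean space contain a closed ball $\mathcal B$ and a point $\theta_0$. Let $\mathcal N$ be a complex neighborhood of its closure. For every $\delta>0$ there are $C,\alpha>0$ such that*
$$|F(\theta_0)|+|\nabla F(\theta_0)|\le C\sup_{\mathcal M}|F|^\alpha$$
*whenever $\mathcal M\subset\mathcal B$ has relative volume at least $\delta$, and $F$ is holomorphic on $\mathcal N$, real at real points, and bounded by one.*

*Proof.* We use Vessella's inequality [23], in the form [2, Thm. 4]. Suppose that $|\partial^\beta F|\le M|\beta|!\,(\rho s)^{-|\beta|}$ on a ball $B_{2s}$ for all $\beta$, and that $\mathcal M\subset B_s$ has positive measure. Then $\sup_{B_s}|F|\le CM^{1-\alpha}\sup_{\mathcal M}|F|^\alpha$, where $C,\alpha$ depend only on $\rho$, the dimension and the relative volume of $\mathcal M$.

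Cauchy's estimates give the hypothesis on small balls. Cover $\mathcal B$ by finitely many of them. One contains a fixed share of $\mathcal M$, and a finite chain of overlapping balls carries the estimate to a ball about $\theta_0$. There $|\nabla F(\theta_0)|\le C\sup|F|^{1/2}$, because the second derivatives are bounded. ∎

For a vector $\rho$ of positive radii, set $\|\sum Y_\alpha a^\alpha\|_\rho:=\sum|Y_\alpha|\rho^\alpha$. This is a Banach algebra norm. Let $\mathcal L=\sum_j\lambda_ja_j\partial_{a_j}$ with $\operatorname{Re}\lambda_j\le-c\zeta$. Its eigenvalue on $a^\alpha$ has modulus at least $c\zeta\sum_j\alpha_j$. So for $Y(0)=0$,
$$\|\mathcal L^{-1}Y\|_\rho\le\frac{\|Y\|_\rho}{c\zeta},\qquad\|\partial_{a_j}\mathcal L^{-1}Y\|_\rho\le\frac{\|Y\|_\rho}{c\zeta\rho_j}.\tag{1}$$

### B. Energy Functions for $\mathcal H_\infty$ Nonlinear Balancing

Consider the control-affine system
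$$\dot x=f(x)+\sqrt\zeta\,g(x)u,\qquad y=\sqrt\zeta\,h(x),\tag{2}$$
and fix the gain parameter $\eta=1-\gamma^{-2}\in[0,1)$. The future energy $\mathcal E^+$ and the past energy $\mathcal E^-$ solve [22], [8]
$$\pm\nabla\mathcal E^\top f-\frac\zeta2\nabla\mathcal E^\top G\,\nabla\mathcal E+\frac\zeta2Q=0.\tag{3}$$
Here $(G,Q)=(\eta gg^\top,h^\top h)$ for the upper sign, and $(G,Q)=(gg^\top,\eta h^\top h)$ for the lower sign.

By the energy function we mean the local solution $\mathcal E=O(|x|^2)$ for which the *closed-loop field* $\pm f-\zeta G\nabla\mathcal E$ has a Hurwitz linearization. Its quadratic part solves a Riccati equation, and every further term solves a nonsingular linear system [8, Thms. 1–3]. For $\eta=0$, the future energy is the observability energy $\frac12\int_0^\infty|y|^2dt$ with $u=0$.

When $\eta=0$, the factors $\sqrt\zeta$ in (2) only multiply the energies by constants. When $\eta>0$, they keep the closed loop lightly damped.

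## III. The Radius of Convergence for Lightly Damped Polynomial Systems

We study mechanical systems in modal coordinates $q\in\mathbb R^N$, with $m$ inputs and $p$ outputs:
$$\ddot q_j+2\zeta\mu_j\dot q_j+\omega_j^2q_j+\partial_jU(q)=\sqrt\zeta\,(\hat g(x)u)_j,\qquad y=\sqrt\zeta\,h(x).\tag{4}$$
The state $x\in\mathbb R^{2N}$ consists of the pairs $x_j=(\omega_jq_j,\dot q_j)$. The numbers $\omega_j>0$ and $\mu_j\ge0$ are fixed, with $\eta+\mu_j>0$. An undamped plant is therefore allowed when $\eta>0$.

Fix a degree $\ell\ge3$. The potential $U$ is a polynomial with terms of degrees $3,\dots,\ell+1$. The maps $\hat g$ and $h$ are polynomials of degree at most $\ell$, with $h(0)=0$. We collect the coefficients of $U,\hat g,h$ in a vector $\theta$.

Write $Q(x)=x^\top\hat Qx+O(|x|^3)$. Let $G_j$ and $Q_j$ be half the traces of the $j$th diagonal $2\times2$ blocks of $G(0)$ and $\hat Q$. We call $\theta$ *admissible* if, for every $j$, there is a real $w_j$ with
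$$Q_j\mp2\mu_jw_j-G_jw_j^2=0,\qquad\sigma_j:=\pm\mu_j+G_jw_j>0.\tag{5}$$
Then $\sigma_j^2=\mu_j^2+G_jQ_j$. Admissibility has a simple meaning for the linearized system:

- If $\mu_j>0$, it is automatic for the future energy. For the past energy it asks that mode $j$ be actuated.
- If $\mu_j=0$, it asks that mode $j$ be both actuated and sensed.

The admissible set $\Theta$ is thus the complement of finitely many subspaces of codimension $m$ or $2p$.

The general results assume that there is no resonance up to order four:
$$\textstyle\sum_jk_j\omega_j\ne0\quad\text{for all }k\in\mathbb Z^N\text{ with }0<\sum_j|k_j|\le4.\tag{6}$$

### A. Main Results

**Theorem 1 (Guaranteed radius).** *Assume (6), consider either energy function of (4), and let $\mathcal K\subset\Theta$ be compact. There are $c,\zeta_0>0$ such that, for $\theta\in\mathcal K$ and $0<\zeta\le\zeta_0$,*
$$R(\mathcal E^\pm)\ge r_\zeta:=\begin{cases}c,&N=1,\\ c\sqrt{\zeta\log(1/\zeta)},&N\ge2.\end{cases}$$
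*More precisely, $\mathcal E^\pm$ is holomorphic and bounded by one on the complex ball $|x|\le r_\zeta$. This remains true for $\theta$ in a complex neighborhood of $\mathcal K$ that is independent of $\zeta$.*

**Theorem 2 (An example attaining the bound).** *Fix any $\omega_1,\omega_2,\mu_1,\mu_2>0$ and let $\eta=0$. The future energy of*
$$\ddot q_j+2\zeta\mu_j\dot q_j+\omega_j^2q_j+\omega_j^4q_j^3=\sqrt\zeta\,u\quad(j=1,2),\qquad y=\sqrt\zeta\,(q_1+q_2)\tag{7}$$
*is real analytic on all of $\mathbb R^4$. As $\zeta\to0$,*
$$R(\mathcal E^+)^2=(1+o(1))\,\frac83\min\{\mu_1,\mu_2\}\Big(\frac1{\omega_1}+\frac1{\omega_2}\Big)\,\zeta\log\frac1\zeta .$$

**Theorem 3 (Typical systems).** *Let $N\ge2$ and assume (6). Consider one of the following cases:*

*(i) the future energy, with all $\mu_j>0$ and any $m,p\ge1$;*

*(ii) either energy, with $m,p\ge\min\{N,3\}$.*

*For every closed ball $\mathcal B\subset\Theta$ and every $\delta>0$ there are $c,C,\zeta_0>0$ with the following property. For each $0<\zeta\le\zeta_0$,*
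$$c\sqrt{\zeta\log(1/\zeta)}\le R(\mathcal E^\pm)\le C\sqrt{\zeta\log(1/\zeta)}$$
*for all $\theta\in\mathcal B$ outside a set of relative volume at most $\delta$. The exceptional set may depend on $\zeta$.*

### B. Proof of the Guaranteed Radius

We begin with the quadratic part. Write the drift as $f=f_0-\zeta Dx$, where $f_0$ is the undamped field and $D$ has diagonal blocks $\operatorname{diag}(0,2\mu_j)$. Let $A_0$ be the linearization of $f_0$.

**Lemma 3.** *For $\theta$ in a complex neighborhood of $\mathcal K$ and small $\zeta$, the Riccati equation of (3) has a symmetric solution $W$, holomorphic in $(\theta,\zeta)$, with*
$$x^\top Wx=\textstyle\sum_jw_jx_j^\top x_j+O(\zeta|x|^2).$$
*The closed-loop matrix has simple eigenvalues $\pm i\omega_j-\zeta\sigma_j+O(\zeta^2)$. Its eigenvectors differ from those of $A_0$ by $O(\zeta)$.*

*Proof.* The map $X\mapsto A_0^\top X+XA_0$ is skew-adjoint on symmetric matrices. Since the frequencies are distinct, its kernel consists of the block diagonal matrices with scalar $2\times2$ blocks.

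Put $W=W_0+\zeta X$, with $W_0$ in the kernel and $X$ in the range. After division by $\zeta$, the Riccati equation reads
$$\pm(A_0^\top X+XA_0)\mp(DW+WD)-WG(0)W+\hat Q=0.$$
At $\zeta=0$ its kernel component is (5), whose derivative in $w_j$ is $-2\sigma_j\ne0$. Its range component then determines $X$. The implicit function theorem and compactness give $W$.

The closed-loop matrix is $\pm A_0-\zeta(\pm D+G(0)W)$. At $\zeta=0$ the matrix in parentheses has diagonal blocks $\operatorname{diag}(0,2\sigma_j)$. First-order perturbation theory for simple eigenvalues finishes the proof. ∎

For complex $\theta$, the energy function means the unique formal solution of (3) with quadratic part $\frac12x^\top Wx$. Its coefficients are holomorphic in $\theta$.

*Proof of Theorem 1.* Suppose first that $N\ge2$. A remainder such as $O(|z|^4+\zeta|z|^2)$ will mean a function vanishing to order four plus $\zeta$ times one vanishing to order two, both holomorphic and uniformly bounded on a fixed polydisc.

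*Step 1: Normal form.* Under (6), Birkhoff's theorem [3, App. 7] gives local coordinates $z\in\mathbb C^{2N}$ in which $\pm f_0$ has components
$$i\Big(\omega_j+\sum_{k\le N}\beta_{jk}I_k\Big)z_j+O(|z|^4),\qquad I_k:=z_kz_{k+N}.$$
Here $\omega_{j+N}=-\omega_j$, $\beta_{j+N,k}=-\beta_{jk}$, and $I_k=x_k^\top x_k+O(|x|^3)$. The construction is algebraic and independent of $\zeta$, so it applies uniformly to complex $\theta$. Call the cubic part $Z(z)$. It conserves every $I_k$.

By Lemma 3, a further linear change within $O(\zeta)$ of the identity turns the closed-loop matrix into $\Lambda=\operatorname{diag}(\lambda_j)$, with $\operatorname{Re}\lambda_j\le-c\zeta$. Write $\mathcal E=E_2+V$, where
$$E_2=\tfrac12\textstyle\sum_kw_kI_k+O(\zeta|z|^2)$$
is the quadratic part in the new coordinates. With $G$ expressed in these coordinates, (3) becomes
$$\nabla V^\top(\Lambda z+Z)=-S-\nabla V^\top P+\frac\zeta2\nabla V^\top G\,\nabla V,\tag{8}$$
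$$P=O(|z|^4+\zeta|z|^2),\qquad S=O(|z|^5+\zeta|z|^3).$$
Indeed, $S$ is the residual of $E_2$ in (3). Its quadratic part vanishes by the Riccati equation, and $\nabla E_2^\top Z=O(\zeta|z|^4)$.

*Step 2: Removing the cubic field.* Define
$$\chi_j(a)=i\sum_{k\le N}\frac{\beta_{jk}a_ka_{k+N}}{\lambda_k+\lambda_{k+N}},\qquad z_j=a_je^{\chi_j(a)}.$$
Since $\chi_{j+N}=-\chi_j$, this map preserves each product $a_ka_{k+N}$. Its inverse is therefore $a_j=z_je^{-\chi_j(z)}$. Differentiation shows that it carries $\dot a=\Lambda a$ to $\dot z=\Lambda z+Z(z)$. In the variables $a$, the left side of (8) is $Y:=\mathcal LV$.

*Step 3: Contraction.* Put $\kappa=\zeta^{-1/50}$ and $r^2=c_0\zeta L$. Choose $c_0$ so small that
$$\sum_k\frac{|\beta_{jk}|\,r^2}{|\lambda_k+\lambda_{k+N}|}\le\log\kappa\quad\text{for all }j.$$
Take any radii with $\rho_k\rho_{k+N}=r^2$ and $r/\kappa\le\rho_j\le\kappa r$. For small $\zeta$, the norms $\|\cdot\|_\rho$ of the following series in $a$ satisfy
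$$\|e^{\pm\chi_j}\|\le\kappa,\qquad\|z_j\|\le s:=\kappa^2r,\qquad\Big\|\frac{\partial a_k}{\partial z_j}\Big\|\le\kappa\Big(1+\frac{Cs^2}\zeta\Big)\le\kappa^6.$$
By (1), $\|\nabla_zV\|\le M\|Y\|$ with $M=C\kappa^7/(\zeta r)$. Since $\zeta\le s^2$ and $s\to0$, we also have $\|P\|\le Cs^4$, $\|S\|\le Cs^5$ and $\|G\|\le C$.

Regard the right side of (8) as a map of $Y$, acting on series of order at least three with $\|Y\|\le2Cs^5$. Its Lipschitz constant is
$$O(s^4M+\zeta M^2s^5)=O(\kappa^{24}r^3/\zeta)=O(\zeta^{1/50}L^{3/2}).$$
This tends to zero, so the map is a contraction of that ball. The fixed point is the unique formal solution and does not depend on $\rho$. It satisfies $\|V\|_\rho=O(s^5/\zeta)=o(1)$.

Given $z$ with all $|z_j|<r$, the radii $\rho_j=r|e^{-\chi_j(z)}|$ are allowed, and $|a_j(z)|<\rho_j$. Hence $V$ is holomorphic and $o(1)$ on this polydisc. Returning to $x$ proves the claim for $N\ge2$.

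*Step 4: One mode.* For $N=1$, use the coordinates $(\xi,\dot q)$ with $\xi=q\sqrt{\omega_1^2+2U(q)/q^2}$. In them, $f_0$ is the linear field $A_0$ multiplied by the scalar $\xi'(q)/\omega_1$. Divide (3) by this scalar and diagonalize the closed-loop matrix. This gives (8) with
$$Z=0,\qquad P=O(\zeta|z|^2),\qquad S=O(\zeta|z|^3).$$
Take $a=z$ and $\rho_j=r$, so that $M=C/(\zeta r)$. On the ball $\|Y\|\le2C\zeta r^3$ the Lipschitz constant is $O(r)$. A small $r$ independent of $\zeta$ therefore suffices. ∎

**Remark 1.** Without the normal form one has only $P=O(|z|^2)$ and $S=O(|z|^3)$. The same contraction then gives the bound $R\ge c\zeta$ mentioned in the introduction.

## IV. An Extremal Example

Changing the time variable removed the amplitude dependence of one frequency in Step 4. A single change of time cannot do this for two independent oscillators. This section turns that obstruction into a proof of Theorem 2.

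For the unforced solutions of (7), set
$$K(x)=\int_0^\infty q_1q_2\,dt,\qquad\tilde K(x)=\int_0^\infty\dot q_1\dot q_2\,dt.$$
Number the modes so that $\mu_1\le\mu_2$, and put
$$r_*^2:=\tfrac83\mu_1(\omega_1^{-1}+\omega_2^{-1})\,\zeta L.$$

### A. One Oscillator in Complex Time

We have $q_j(t)=\omega_j^{-1}q(\omega_jt)$, where $q$ has initial state $x_j$ and solves
$$\ddot q+2\epsilon\dot q+q+q^3=0\tag{9}$$
with $\epsilon=\epsilon_j:=\zeta\mu_j/\omega_j$. Let $\lambda=-\epsilon+i\sqrt{1-\epsilon^2}$, so that $|\lambda|=1$. Let $\phi(\xi)=\xi-\xi^3/4+\cdots$ be the local inverse of $\xi=q\sqrt{1+q^2/2}$.

**Lemma 4.** *For small $\epsilon>0$ there are an odd holomorphic map $\psi$ and an even holomorphic function $T$ on a bidisc $|a|,|b|<\rho_0$ with the following properties. The radius $\rho_0$ and all constants are independent of $\epsilon$.*

*(a) The solution of (9) with initial state $\psi(a,b)$ is parametrized by*
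$$(q,\dot q)=\psi(ae^{\lambda s},be^{\bar\lambda s}),\qquad t(s)=s+T(ae^{\lambda s},be^{\bar\lambda s})-T(a,b).$$
*Here $s$ ranges over the convex subset of $\mathbb C$ on which the arguments stay in the bidisc.*

*(b) $\psi=(a+b,\lambda a+\bar\lambda b)+O(|a|^3+|b|^3)$. In particular, $\psi^{-1}$ exists on a fixed ball, and $x=\psi(a,b)$ satisfies $4ab=x^\top x+O(\epsilon|x|^2+|x|^4)$.*

*(c) $T=\dfrac{3ab}{4\epsilon}+T_1+\dfrac{T_2}\epsilon$, where $T_1=O(|a|^2+|b|^2)$ and $T_2=O(|ab|^2)$ are holomorphic.*

*(d) At the point $(a,b)$ we have $\psi=(\phi(a),ia)+O(\epsilon+|b|)$ and $dt/ds=\phi'(a)+O(\epsilon+|b|)$.*

*Proof.* Put $q=\phi(\xi)$ and $dt=\phi'(\xi)\,ds$. Then $\dot q=\xi_s$, and (9) becomes
$$\xi_{ss}+2\epsilon\xi_s+\xi=2\epsilon\,(\xi-\phi(\xi))_s.$$
We seek $\xi=X(ae^{\lambda s},be^{\bar\lambda s})$ with $X$ odd. It suffices to solve
$$X=a+b+\mathcal P(X-\phi(X)),$$
where $\mathcal P$ multiplies $a^kb^l$, for $k+l\ge3$, by
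$$\frac{2\epsilon\upsilon}{(\upsilon-\lambda)(\upsilon-\bar\lambda)}=\frac{2\epsilon}{\lambda-\bar\lambda}\Big(\frac\lambda{\upsilon-\lambda}-\frac{\bar\lambda}{\upsilon-\bar\lambda}\Big),\qquad\upsilon=k\lambda+l\bar\lambda.$$
Both $\upsilon-\lambda$ and $\upsilon-\bar\lambda$ have real part at most $-2\epsilon$, so these multipliers have modulus at most $2$. Since $\xi-\phi(\xi)=O(\xi^3)$, a contraction in $\|\cdot\|_\rho$ gives $X$ on a fixed bidisc. Setting $\psi=(\phi(X),\lambda aX_a+\bar\lambda bX_b)$ and shrinking the bidisc proves (b).

The multipliers with $l=0$ are $O(\epsilon)$. Hence $X=a+O(\epsilon+|b|)$, which gives (d).

Finally, write $\phi'(X)=1+\sum\gamma_{kl}a^kb^l$, where $\gamma_{11}=-3/2$. Then (a) holds with
$$T=\sum\frac{\gamma_{kl}a^kb^l}{k\lambda+l\bar\lambda}.$$
The denominators are bounded away from zero for $k\ne l$, and equal $-2k\epsilon$ for $k=l$. This proves (c). ∎

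Fix a small $\rho\in(0,\rho_0)$ and let $x^0=(\phi(i\rho),-\rho)$. By (d), $\psi(i\rho,b)\to x^0$ as $\epsilon,b\to0$. The undamped solution through $x^0$ has zero mechanical energy, and it is
$$q^0(t)=\frac{i\varrho e^{it}}{1+\varrho^2e^{2it}/8}$$
for a small $\varrho>0$. It has a simple pole at $t^0=\pi/2-i\log(\sqrt8/\varrho)$, whose residue $c_*$ satisfies $c_*^2=-2$. This is its only pole in the rectangle
$$\mathcal R=\{-1\le\operatorname{Re}t\le\pi+1,\ \ \operatorname{Im}t^0-2\le\operatorname{Im}t\le1\}.$$
We may assume that $\operatorname{Im}t^0<-1$. Put $t_\downarrow=i(\operatorname{Im}t^0-1)$.

**Lemma 5.** *For $(\epsilon,x)$ near $(0,x^0)$ there is a point $t^*(\epsilon,x)$, holomorphic in its arguments and with $t^*(0,x^0)=t^0$, that has the following properties. The solution of (9) with initial state $x$ is holomorphic on $\mathcal R$ slit vertically downward from $t^*$, and there*
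$$q(t)=\frac{c_*}{t-t^*}+O(1).$$
*Moreover, fix $\omega>0$. For $\nu$ near $-i\omega$, $\hat t$ near $\pi$ and $k\ge1$,*
$$\int_0^{\hat t}qe^{k\nu t}dt=\Big(\int_0^{t_\downarrow}-\int_{\hat t}^{\hat t+t_\downarrow}\Big)qe^{k\nu t}dt+e^{k\nu t^*}\big(-2\pi ic_*+O(1/k)\big).\tag{10}$$
*The path on the left may be any path within distance $1/2$ of $[0,\pi]$. Both remainders are uniform.*

*Proof.* Near the pole put $z=c_*/q$. Equation (9) becomes $z\ddot z=2(\dot z^2-1)-2\epsilon z\dot z+z^2$. With $z$ as independent variable and $Y=\dot z^2-1$, this is
$$z\frac{dY}{dz}=4Y+2z^2-4\epsilon z\sqrt{1+Y},\qquad\frac{dt}{dz}=(1+Y)^{-1/2}.$$
For $q^0$ we have $z=\sin(t-t^0)$ and $Y=-z^2$.

Fix a small $\delta>0$. Nearby solutions reach $z=i\delta$ at a time, and with a value $Y_1$, that depend holomorphically on $(\epsilon,x)$. We may assume $|Y_1|\le2\delta^2$. On the sector $0<|z|\le\delta$, $|\arg z-\pi/2|\le2\pi$ of the logarithmic surface, consider
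$$Y(z)=Y_1\frac{z^4}{\delta^4}+z^4\int_{i\delta}^z\big(2v-4\epsilon\sqrt{1+Y(v)}\big)\frac{dv}{v^4}.$$
Along an arc followed by a radius, $|z|^4\int|v|^{-4}|dv|\le7|z|$. So for small $\delta$ and $\epsilon$ the right side is a contraction on holomorphic functions with $|Y|\le1/2$. Its fixed point satisfies $|Y(z)|\le|z|$.

Integrating $dt/dz$ gives $t=t^*+z+O(z^2)$, with $t^*$ holomorphic in $(\epsilon,x)$. The map $\log z\mapsto\log(t-t^*)$ is $C^1$-close to the identity. It can therefore be inverted for $0<|t-t^*|\le\delta/2$ and $|\arg(t-t^*)-\pi/2|\le3\pi/2$. This proves the expansion of $q$ there.

The part of the slit rectangle with $|t-t^*|\ge\delta/4$ is simply connected and stays away from the poles of $q^0$. On it the solution exists and is bounded, by continuous dependence along paths of bounded length. The two continuations agree on their overlap, which is a slit annulus.

For (10), push the path down to the segment $[t_\downarrow,\hat t+t_\downarrow]$, with a clockwise detour around the slit. The polar term contributes $-2\pi ic_*e^{k\nu t^*}$. The bounded term contributes $O(|e^{k\nu t^*}|/k)$ on the sides of the slit. On the bottom segment $\operatorname{Re}\nu(t-t^*)\le-\omega/2$, so its contribution is exponentially smaller. ∎

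### B. Divergence

**Proposition 1.** *Both $R(K)$ and $R(\tilde K)$ are at most $(1+o(1))r_*$.*

*Proof.* Use $\omega_1t$ as time, which multiplies $K$ and $\tilde K$ by constants. Write $\omega=\omega_2/\omega_1$, $\epsilon=\epsilon_1$ and $\lambda=\lambda(\epsilon_1)$. Put $\lambda_2=\lambda(\epsilon_2)$ and $\nu=\omega\bar\lambda_2$. Then
$$r_*^2=\tfrac83(1+1/\omega)\,\epsilon L,\qquad\nu=-i\omega+O(\epsilon).$$

*Step 1: The second oscillator.* Apply Lemma 4 to the second oscillator on the invariant curve $a=0$, with coordinate $\beta=be^{\bar\lambda_2T(0,b)}$. This gives solutions of (9) of the form
$$q(t)=\sum_{k\text{ odd}}c_k\beta^ke^{k\bar\lambda_2t}.$$
The series $\sum c_k\beta^k$ converges on a fixed disc, and the initial state is $x_2(\beta)=O(|\beta|)$.

The conjugate family lies on $b=0$. Since $\rho$ is small, its member through $\psi(i\rho,0)$ is $\sum\bar c_k\alpha^ke^{k\lambda_2t}$ with $|\alpha|$ comparable to $\rho$. For odd $k$ and $\hat t=\pi i/\lambda_2$,
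$$\hat t\,\bar c_k\alpha^k=\int_0^{\hat t}qe^{-k\lambda_2t}dt.$$
The integrand has period $\hat t$, so the vertical integrals in (10) cancel. Hence
$$|c_k|\ge C^{-k}\quad\text{for all large odd }k.\tag{11}$$

Up to a constant factor, we have near the origin
$$K(x_1,x_2(\beta))=\sum_{k\text{ odd}}c_kJ_k(x_1)\beta^k,\qquad J_k(x_1)=\int_0^\infty q(t)e^{k\nu t}dt,\tag{12}$$
where $q$ now solves (9) with initial state $x_1=\psi(a,b)$. For small $x_1$, Cauchy's theorem lets us integrate along $t(s)$, $s\ge0$. In that form $J_k$ is holomorphic for all $(a,b)$ in the bidisc.

*Step 2: A chain of singularities.* Fix $\delta>0$. Take
$$x_1=e^{-i\pi/4}(r,0),\qquad1+\delta\le r^2/r_*^2\le1+2\delta.$$
By Lemma 4, $a=(1+o(1))e^{-i\pi/4}r/2$. Wherever the parametrization is defined and $\operatorname{Re}s\ge0$,
$$t(s)=s+i\Delta(1-e^{-2\epsilon s})+O(1),\qquad\Delta=\frac{3r^2}{16\epsilon}.\tag{13}$$
Using the principal logarithm, define
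$$s_l=\frac{\log(i\rho/a)+\pi il}\lambda,\qquad l=0,1,\dots.$$
These points lie on a ray in the fourth quadrant. On this ray $|ae^{\lambda s}|=\rho$ and $|be^{\bar\lambda s}|=O(r^2)$. The state at $s_l$ is $(-1)^l\psi(i\rho,b_l)$, where
$$b_l=b_0e^{-2\pi il\epsilon/\lambda},\qquad|b_0|=(1+o(1))\frac{r^2}{4\rho},$$
and $|b_l|$ decreases strictly.

The domain of $s$ is convex, $t(s)-s$ is bounded for fixed $\epsilon$, and $e^{\nu s}$ decays exponentially in the fourth quadrant. We may therefore move the path of $J_k$ to the segment $[0,s_0]$ followed by the ray.

By Lemma 4(d), the curve $t(s)-t(s_l)$, $s\in[s_l,s_{l+1}]$, converges as $\epsilon\to0$, uniformly in $l$, to
$$\tau\mapsto\int_0^\tau\phi'(i\rho e^{iv})\,dv,\qquad0\le\tau\le\pi.$$
This curve stays within $O(\rho^2)$ of $[0,\pi]$. It ends at $\pi$ because $\phi'$ is even and $\phi'(0)=1$. Thus (10) applies to every piece, and adjacent vertical integrals cancel. With
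$$t_l:=t(s_l)+t^*(\epsilon,\psi(i\rho,b_l)),$$
we obtain
$$J_k(x_1)=\sum_{l\ge0}(-1)^le^{k\nu t_l}\big(-2\pi ic_*+O(1/k)\big)+O(Le^{Ck}).\tag{14}$$
The last term accounts for $[0,s_0]$ and the first vertical segment, where (13) gives $\operatorname{Re}\nu t\le C$.

To justify the infinite sum, put $\vartheta=\arcsin\epsilon_1+\arcsin\epsilon_2$. Then $\nu/\lambda=-\omega e^{-i\vartheta}$, so
$$\operatorname{Re}\nu s_l=-\omega\cos\vartheta\,\log\frac\rho{|a|}-\omega\sin\vartheta\,\Big(\pi l+\arg\frac{i\rho}a\Big).\tag{15}$$
This tends to $-\infty$ linearly in $l$. Hence the sum converges absolutely, and the vertical integral at its far end tends to zero.

Let $\Gamma=\max_l\operatorname{Re}\nu t_l$. We have $\log(\rho/|a|)=L/2+O(\log L)$. Taking $l=\lceil\epsilon^{-1}\log L\rceil$ in (13) and (15) gives, for small $\zeta$,
$$\Gamma\ge\omega(\Delta-L/2)-O(\log L)\ge(1+\delta)L/2.\tag{16}$$

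*Step 3: Excluding cancellation.* The function
$$\Psi(b)=T(i\rho,b)+t^*(\epsilon,\psi(i\rho,b))$$
is holomorphic on a fixed disc. By Lemma 4(c), $\Psi'(0)=3i\rho/(4\epsilon)+O(1)\ne0$. For $l\ne l'$, it follows that
$$t_l-t_{l'}=\frac{\pi i(l-l')}\lambda+\Psi(b_l)-\Psi(b_{l'})$$
is a nonconstant holomorphic function of $b_0$. So the numbers $e^{2\nu t_l}$ are pairwise distinct, except for countably many values of $b_0$.

As $r$ runs through its interval, $b_0$ varies continuously and is not constant. We choose $r$ to avoid the exceptional values.

Only finitely many $l$ attain the maximum $\Gamma$. By Vandermonde's determinant, the sum of $(-1)^le^{k(\nu t_l-\Gamma)}$ over these $l$ does not tend to zero along odd $k$. Everything else in (14) is $o(e^{k\Gamma})$ as $k\to\infty$. Together with (11) and (16), this gives
$$\limsup_{k\text{ odd}}|c_kJ_k(x_1)|^{1/k}\ge C^{-1}e^\Gamma>\epsilon^{-1/2}.\tag{17}$$

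*Step 4: Conclusion.* Suppose that $R(K)>r+C'\sqrt\epsilon$, for a sufficiently large constant $C'$. By Lemma 1(a), the function $K(\varsigma(r,0),x_2(\beta))$ is holomorphic near the closed bidisc $|\varsigma|\le1$, $|\beta|\le\sqrt\epsilon$. By (12) and the identity theorem, its coefficients in $\beta$ are $c_kJ_k(\varsigma(r,0))$. At $\varsigma=e^{-i\pi/4}$, Cauchy's estimate contradicts (17).

Since $\sqrt\epsilon=o(r_*)$ and $\delta$ is arbitrary, the claim for $K$ follows. For $\tilde K$, integration by parts replaces $J_k$ in (12) by $-k\nu(q(0)+k\nu J_k)$, which has the same exponential growth. ∎

### C. Convergence

**Proposition 2.** $R(K)\ge(1-o(1))r_*$.

*Proof.* We return to the original time. For $x\in\mathbb C^4$ and $\tau\ge0$, set
$$\Delta_j(\tau)=\frac{3x_j^\top x_j}{16\zeta\mu_j}\big(1-e^{-2\zeta\mu_j\tau}\big),\qquad\bar t(\tau)=\tau-\frac{\omega_1\Delta_1(\tau)+\omega_2\Delta_2(\tau)}{\omega_1+\omega_2}.$$
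Fix $\delta\in(0,1)$. Let $\mathcal O$ be the open set of $x\in\mathbb C^4$ satisfying
$$|x|<r_*,\qquad\sup_{\tau\ge0}|\Delta_1-\Delta_2|<(1-\delta)(\omega_1^{-1}+\omega_2^{-1})L/2.$$
It is invariant under multiplication by complex numbers of modulus at most one. It contains all real $x$ with $|x|^2<(1-\delta)r_*^2$, since for real $x$ both $\Delta_j$ lie in $[0,3|x|^2/(16\zeta\mu_1)]$.

For $x\in\mathcal O$, put $\hat s_j=\omega_j(\bar t(\tau)+\Delta_j(\tau))$. Then $|\hat s_j-\omega_j\tau|\le(1-\delta)L/2$. Apply Lemma 4 to oscillator $j$. On the disc $|s-\hat s_j|\le1$, both arguments of $\psi$ have modulus at most
$$C\sqrt{\zeta L}\,\zeta^{-(1-\delta)/2}e^{-\zeta\mu_j\tau}=o(1)\,e^{-\zeta\mu_j\tau}.$$
Parts (b) and (c) then give $t(s)=s-\omega_j\Delta_j(\tau)+o(1)$ on that disc, uniformly in $x$ and $\tau$.

By Rouché's theorem, $t(s)=\omega_j\bar t(\tau)$ has exactly one root in the disc. The root is holomorphic in $x$ and continuous in $\tau$. Evaluate $q_j$ at this root. The integral
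$$\int_0^\infty q_1q_2\,\frac{d\bar t}{d\tau}\,d\tau$$
converges uniformly, so it is a bounded holomorphic function on $\mathcal O$. Near the origin it equals $K$, by Cauchy's theorem. Cauchy's estimate on complex lines through the origin now gives $R(K)^2\ge(1-\delta)r_*^2$. ∎

*Proof of Theorem 2.* The mechanical energy is proper and nonincreasing, so LaSalle's principle makes the origin globally asymptotically stable. The function $\mathcal E^+$ is analytic near the origin [17]. The identity
$$\mathcal E^+(x)=\mathcal E^+(x(t))+\tfrac12\int_0^t|y|^2$$
extends analyticity to $\mathbb R^4$.

Next,
$$\mathcal E^+(x_1,x_2)=\mathcal E^+(x_1,0)+\mathcal E^+(0,x_2)+\zeta K(x_1,x_2).$$
By Theorem 1 with $N=1$, the first two terms have radii bounded away from zero. Hence $R(\mathcal E^+)=R(K)$ for small $\zeta$, and Propositions 1 and 2 finish the proof. ∎

### D. Approximations of Fixed Degree

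By Lemma 1(b), the series for (7) diverges on all but a fraction $O(\sqrt{\zeta L})$ of any fixed real ball about the origin. Nevertheless, the error at each fixed degree can be bounded independently of the damping.

**Proposition 3.** *In Theorem 2, let $\omega_1/\omega_2$ be irrational. There are $r_0,\zeta_0>0$ and constants $C_d$ such that*
$$\Big|\mathcal E^+(x)-\sum_{k\le d}\mathcal E^+_k(x)\Big|\le C_d|x|^{d+1}$$
*for all $d\ge2$, all real $x$ with $|x|\le r_0$, and all $0<\zeta\le\zeta_0$.*

*Proof.* The normal form of an analytic Hamiltonian center with one degree of freedom converges [20]. So there are local analytic coordinates, independent of $\zeta$, in which the undamped oscillators read $\dot z_j=i\tilde\omega_j(|z_j|^2)z_j$ with $\tilde\omega_j(0)=\omega_j$.

Write the Taylor series as $\mathcal E^+=E'+\zeta E''$, where $E'$ collects the monomials $z^\alpha\bar z^\beta$ with $\alpha=\beta$. The field $f_0$ annihilates these monomials. After division by $\zeta$, equation (3) becomes
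$$\nabla E''^{\,\top}f_0-\nabla(E'+\zeta E'')^\top Dx+\tfrac12h^2=0.$$
At each degree this is a linear system whose right side involves lower degrees. At $\zeta=0$ its matrix is block triangular, with diagonal blocks that are themselves diagonal. Their entries are $-2\sum_j\mu_j\alpha_j$ and $i\sum_j(\alpha_j-\beta_j)\omega_j$, and none vanishes. Every coefficient of $E'$ and $E''$ is therefore bounded as $\zeta\to0$.

The truncation at degree $d$ in $z$ consequently has residual $O(\zeta|x|^{d+1})$ in (3). Adding $\zeta\sum_j\mu_jq_j\dot q_j$ to the mechanical energy gives a Lyapunov function, which shows that $|x(t)|\le Ce^{-c\zeta t}|x(0)|$ for small real data. Integrating the residual along trajectories bounds the error by $C_d|x|^{d+1}$. Re-expanding the truncation in $x$ adds an error of the same order. ∎

**Remark 2.** Convergence is assessed in [8] by comparing successive degrees. Proposition 3 shows that such a comparison does not certify convergence of the series. On a small fixed ball, any prescribed number of degrees can agree closely, uniformly in $\zeta$, while the radius tends to zero. It also shows that low-degree approximations can remain accurate far outside that radius.

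## V. Typical and High-Dimensional Systems

### A. Typical Coefficients

*Proof of Theorem 3.* The lower bound is Theorem 1. In both cases $\Theta$ is connected: it is the whole coefficient space in (i), and in (ii) only subspaces of codimension at least two are removed.

We first find $\theta_0\in\Theta$, independent of $\zeta$, at which either $\mathcal E^\pm$ or one of its first derivatives in $\theta$ has radius $O(\sqrt{\zeta L})$. Take
$$U=\tfrac14(\omega_1^4q_1^4+\omega_2^4q_2^4).$$
In case (i), take $\hat g=0$ and $h=(q_1+q_2,0,\dots,0)$. Theorem 2 applies directly.

In case (ii), let input $j$ drive mode $j$ with unit weight, and let $h_j=\dot q_j$, for $j=1,2$. If $N\ge3$, let input 3 drive all remaining modes with unit weights, and let $h_3$ be the sum of their velocities. Set all other coefficients to zero. This point is admissible, and the system decouples. Substitution in (3) and (5) gives
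$$\mathcal E^\pm=w_1H_1+w_2H_2+(\text{a quadratic form in the remaining modes}),$$
where $H_j=\frac12|x_j|^2+\frac14\omega_j^4q_j^4$. On the first two modes, the closed loop is the unforced system (7) with $\sigma_j$ in place of $\mu_j$. For the past energy this holds after reflecting the velocities.

Now perturb one coefficient by $\varepsilon$. For the future energy, replace $h_1$ by $\dot q_1+\varepsilon\dot q_2$. For the past energy, let input 1 also drive mode 2 with weight $\varepsilon$. Differentiating (3) at $\varepsilon=0$ gives
$$\nabla(\partial_\varepsilon\mathcal E^\pm)^\top(\pm f-\zeta G\nabla\mathcal E^\pm)+\zeta c_\pm\dot q_1\dot q_2=0,$$
where $c_+=1$ and $c_-=-w_1w_2$. The latter is nonzero by (5). The formal solution vanishing at the origin is unique. So, up to the reflection, $\partial_\varepsilon\mathcal E^\pm=\zeta c_\pm\tilde K$, and Proposition 1 gives the required radius.

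Choose a connected open set that contains $\mathcal B$ and $\theta_0$ and has compact closure in $\Theta$. Let $r_\zeta$ and the complex neighborhood $\mathcal N$ come from Theorem 1 for that closure. For real unit vectors $e_k$, the functions
$$F_k(\theta)=r_\zeta^k\,\mathcal E_k^\pm(e_k;\theta)$$
are holomorphic and bounded by one on $\mathcal N$. By the choice of $\theta_0$, the vectors $e_k$ can be selected so that
$$\limsup_k\big(|F_k(\theta_0)|+|\nabla F_k(\theta_0)|\big)^{1/k}\ge c_1>0,$$
with $c_1$ independent of $\zeta$.

Suppose that $R(\mathcal E^\pm)>C_1r_\zeta$ on more than a fraction $\delta$ of $\mathcal B$. Then for some $k_0$, the set on which $\|\mathcal E_k^\pm\|\le(C_1r_\zeta)^{-k}$ for all $k\ge k_0$ has relative volume at least $\delta$. On that set $|F_k|\le C_1^{-k}$ for $k\ge k_0$. Lemma 2 gives $c_1\le C_1^{-\alpha}$, where $\alpha$ is independent of $\zeta$. This is impossible for $C_1>c_1^{-1/\alpha}$. ∎

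### B. Increasing the State Dimension

Light damping also arises when the decay rate is fixed and higher modes are added. Consider
$$\ddot q_j+\dot q_j+j^2q_j+j^4q_j^3=u\quad(j=1,\dots,N),\qquad y=\sum_{j=1}^Nq_j,\tag{18}$$
with states $x_j=(jq_j,\dot q_j)$. Every eigenvalue of the linearization has real part $-1/2$.

**Corollary 1.** *For every $N$, the observability energy $\mathcal E^+$ of (18) is real analytic on $\mathbb R^{2N}$ and satisfies $0\le\mathcal E^+(x)\le2(|x|^2+|x|^4)$. However,*
$$R(\mathcal E^+)\le(2+o(1))\sqrt{\frac{\log N}N}\qquad(N\to\infty).$$

*Proof.* Analyticity follows as in Theorem 2. Multiply the $j$th unforced equation by $\dot q_j$ and by $q_j$, and integrate. This gives
$$j^2\int_0^\infty q_j^2\,dt\le\tfrac12|x_j|^2+\tfrac14j^4q_j^4+q_j\dot q_j+\tfrac12q_j^2\le\tfrac32|x_j|^2+\tfrac14|x_j|^4,$$
where the right sides are evaluated at $t=0$. Since $y^2\le\frac{\pi^2}6\sum_jj^2q_j^2$, the bound on $\mathcal E^+$ follows.

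Restricting to a coordinate subspace cannot decrease the radius. Keep only modes $M$ and $2M$, where $M=\lfloor N/2\rfloor$. The substitution $\tilde q_j(t)=Mq_j(t/M)$ preserves the state and multiplies the energy by a constant. It produces the unforced system (7) with $\zeta=1/(2M)$, $\mu_1=\mu_2=1$ and $(\omega_1,\omega_2)=(1,2)$. By Theorem 2, the squared radius of this restriction is $(4+o(1))\log N/N$. ∎

## VI. Conclusion

For lightly damped mechanical systems without resonances up to order four, the expansions computed in [8] converge on a ball of radius at least of order $\sqrt{\zeta\log(1/\zeta)}$. With one mode the radius is bounded below independently of the damping. With two or more modes the stated order is sharp, and it is typical under the hypotheses of Theorem 3. In the Duffing example the obstruction lies entirely in the complex domain, since the energy is analytic at every real state.

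The results have the following limits. We treated $0\le\eta<1$. The constants in Theorems 1 and 3 depend on $N$ and on the frequencies. For a single input, Theorem 3 covers only the future energy of a plant whose modes are all damped. Because that theorem concerns most coefficients, it does not decide the radius of a particular model such as the beam in [8]. Coupled systems with low-order resonances remain open, as does the choice of the best truncation degree outside the region of convergence.
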